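# Doubly Logarithmic Intervention Design for Causal Discovery with Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adaptively chosen interventions are needed to recover a causal graph of bounded in-degree, including its latent variables. Suppose each of the $n$ observed variables has at most $d$ observed parents and at most $s\ge2$ latent parents. For every fixed $d$, we show that $\Theta(\log s+\log\log n)$ interventions are necessary and sufficient. When $s$ is polylogarithmic this improves exponentially on earlier bounds, and we show that the improvement requires both adaptivity and randomness. For fixed $d$ and $s$, the optimal number for recovering only the ancestral relations is $(1+o(1))\log_2\log_2 n$. If each variable also has at most $d$ children, $O(d^2\log(ds)+d\log\log n)$ interventions recover the whole graph, and for $s\ge d$ the first term is optimal up to a factor of $O(\log 2d)$. Our lower bounds hold against algorithms that see each interventional distribution exactly and may process it in any way.

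## 1 Introduction

A causal graph records which variables of a system act directly on which others [Pearl, 2009]. Passive observation rarely determines this graph, so one turns to *interventions*, in which an experimenter sets some variables and measures the rest. Each intervention is a separate experiment, and we would like to perform as few as possible. This objective is the *identity cost model* of Addanki, Kasiviswanathan, McGregor and Musco [2020].

The problem is well understood when all relevant variables are observed, and much less so when some are latent. Kocaoglu et al. [2017] recover the graph and its latents with $O(\Delta\log^2n+\Delta^2\log n)$ interventions, where $\Delta$ is the maximum degree of the graph on the $n$ observed variables. Addanki et al. [2020] point out that one high-degree node can ruin this bound. They give an algorithm using $O(n\tau\log n+n\log n)$ interventions, where $\tau$ counts a special type of collider. They also show that a design fixed in advance needs $\log n$ interventions just to find the ancestral relations. They leave open the optimal number of interventions and the power of adaptivity. We answer both questions for graphs of bounded in-degree.

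**Results.** Let $\mathcal G$ be the causal graph, $G$ its subgraph on the observed variables, and $\mathrm{Anc}(G)$ the transitive closure of $G$. Call $\mathcal G$ *$(d,s)$-sparse* if every observed variable has at most $d$ observed parents and at most $s$ latent parents. A variable may have any number of children, and the latents may connect all variables into a single confounded component.

**Theorem 1.1.** *Fix $d\ge1$. For all $2\le s<n$, the number of interventions needed to recover every $(d,s)$-sparse causal graph with probability at least $2/3$ is*
$$\Theta(\log s+\log\log n).$$

The table gives the dependence on $d$. All its hidden constants are absolute, and logarithms are base $2$.

| Goal | Upper bound | Lower bound |
|---|---|---|
| $\mathrm{Anc}(G)$ | $\log\log n+O(d\log s+\log\log\log n)$ | $\log\log n-O(\log\log\log n)$ |
| $G$ | $O(d\log(ds)+d\log\log n)$ | $\log\log n-O(\log\log\log n)$ |
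| $\mathcal G$ | $O(d^7\log(ds)+d\log\log n)$ | $\Omega(\log s+\log\log n)$ |
| $\mathcal G$, at most $d$ children | $O(d^2\log(ds)+d\log\log n)$ | $\Omega\big(\frac{d^2\log s}{\log 2d}+\log\log n\big)$ for $s\ge d$ |

**Algorithms.** Our algorithms never return a wrong graph, and they stay within the stated bounds with probability at least $1-1/n^2$. The last row with $d=\Delta$ and $s=n-1$ covers the whole setting of Kocaoglu et al. [2017], and is never worse than their bound. It also explains their $\Delta^2\log n$ term: the logarithm really measures the number of latents acting on one variable.

**Lower Bounds.** Deterministic algorithms and non-adaptive algorithms both need $\Omega(\log n)$ interventions, even for $d=1$ and $s=2$. None of our lower bounds restricts the tests that an algorithm may run. This matters because latent variable models satisfy constraints beyond conditional independence, both within and across interventions.

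### 1.1 Other Related Work

Without latents, about $\log n$ experiments are needed in the worst case [Eberhardt et al., 2005], and the logarithm of the clique number suffices [Hauser and Bühlmann, 2014]. The closest result to ours is due to Hu et al. [2014], who show that randomization lowers the worst case to $\Theta(\log\log n)$ when there are no latents. Their hard instances need large cliques. Without latents, bounded in-degree graphs take $O(1)$ interventions, so the dependence on $n$ in Theorem 1.1 is caused entirely by the latents. Choo et al. [2022] give instance-dependent adaptive algorithms, also without latents.

With latents, single-variable interventions must in general cover every variable [Addanki and Kasiviswanathan, 2021; Hou et al., 2026]. Xu and Zhang [2025] allow cycles as well, and prove lower bounds for directed edges and for latents between non-adjacent variables. We know of no earlier $o(\log n)$ bound for sparse graphs with latents.

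We follow the stage-wise plan of Kocaoglu et al. [2017] and use their do-see test. Breaking a problem into pieces of logarithmic size by a random step is the *shattering* method [Beck, 1991; Barenboim et al., 2016]. The relation between randomized complexity at size $n$ and deterministic complexity at polylogarithmic size parallels a result of Chang et al. [2019] in distributed computing. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

**Notation.** Throughout, $n$ is sufficiently large, $1\le d<n$, $2\le s<n$, and $\mathcal G$ is $(d,s)$-sparse with $d$ and $s$ known. The observable graph $G$ is a directed acyclic graph on $V$, with $|V|=n$. As in Kocaoglu et al. [2017] and Addanki et al. [2020], each latent has no parents and exactly two children. We call these children *siblings*, and we let $B$ be the undirected graph of sibling pairs. Recovering $\mathcal G$ means recovering $G$ and $B$.

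Each observed variable has a finite domain and is a function of its parents and a private noise. All latents and noises are independent. We write $\mathrm{Pa}(v)$ for the observed parents of $v$, and $\mathrm{Pa}(X)=\bigcup_{v\in X}\mathrm{Pa}(v)$.

**Intervention Cost Model.** An intervention gives independent uniform values to a set of observed variables and costs one unit. We describe it by the set $T$ of variables that it *leaves free*, and we say that we *query* $T$. Let $P_T$ be the resulting distribution on $V$, and let $\mathcal G_T$ be $\mathcal G$ with all edges into $V\setminus T$ removed. For $X\subseteq T$, let $\mathrm{An}_T(X)$ consist of $X$ and its ancestors in the induced graph $G[T]$.

**Assumption 2.1 (Oracles).** At no cost, we can test conditional independence in any queried $P_T$. We can also test whether $P_T(v\mid\mathrm{Pa}(v))=P_{T'}(v\mid\mathrm{Pa}(v))$ for any two queried sets $T,T'$.

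The second test is the do-see test. Addanki et al. [2020] state it for interventions that differ in one variable. Like Kocaoglu et al. [2017], we apply it to interventions that differ in many.

**Assumption 2.2 (Faithfulness).** Every $P_T$ is strictly positive, and the following hold.

1. Two variables are conditionally independent in $P_T$ exactly when they are d-separated in $\mathcal G_T$.
2. Suppose $v\in T\cap T'$, no parent of $v$ is in $T'$, and no member of $\mathrm{Pa}(v)\cap T$ has a parent in $T$. If $\mathrm{Pa}(v)\cap T$ contains a sibling of $v$, then $P_T(v\mid\mathrm{Pa}(v))\ne P_{T'}(v\mid\mathrm{Pa}(v))$.

Part 2 excludes the accidental cancellations that earlier analyses of the do-see test also exclude.

We say that $u$ and $v$ are *linked in $T$* if both lie in $T$ and some path of $B$ joins them inside $\mathrm{An}_T(\{u,v\})$. The next lemma lists the tests we use. Part (b) is a case of the inducing path criterion [Richardson and Spirtes, 2002]. The proof is in Appendix A.

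**Lemma 2.3.** *Let $v\in T$.*

*(a) A variable $u\notin T$ is dependent on $v$ in $P_T$ if and only if $u\in\mathrm{Pa}(\mathrm{An}_T(v))$.*

*(b) Suppose neither of $u,v$ is an ancestor of the other in $\mathcal G_T$, and let $Z$ be the set of their observed proper ancestors in $\mathcal G_T$. Then $u$ and $v$ are dependent given $Z$ if and only if they are linked in $T$.*

*(c) For $T,T'$ as in Assumption 2.2(2), the do-see test finds a difference if and only if $\mathrm{Pa}(v)\cap T$ contains a sibling of $v$.*

**Colorings.** A known acyclic graph of in-degree at most $d$ can be properly colored with $d+1$ colors, in topological order. If the edges of an undirected graph can be charged to their endpoints with at most $M$ charges per vertex, then every subgraph has a vertex of degree at most $2M$. In that case *greedy coloring* uses at most $2M+1$ colors: remove a vertex of minimum degree, color the rest, and reinsert it.

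## 3 Recovering the Observable Graph

**Outline of our Approach.** Observational data can be useless even for a sparse graph. If $G$ is a path and consecutive vertices are siblings, there are no conditional independences at all. However, in a random free set of density $1/(6d)$, every vertex has only $O(\log n)$ free ancestors. A few such queries rule out almost all edges, and the surviving candidates can be colored with few colors. It then suffices to separate colors from each other, whereas a fixed design must separate all $n$ vertices. Omitted proofs appear in Appendix B.

### 3.1 Ancestral Relations

**Algorithm 1 (RecoverAnc).**

1. Draw $k=2\lceil\log(11s)\rceil$ independent uniform colorings of $V$ with $6d$ colors, and query every color class. Let $T_i(v)$ be the class of $v$ in coloring $i$.
2. Call $(u,v)$ a *candidate* if, for every $i$, no conditioning set makes $u$ and $v$ independent in $P_{T_i(v)}$.
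3. Greedily color the undirected graph of candidates, say with $N$ colors. Take the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge N$, and label the colors by distinct $\lfloor m/2\rfloor$-subsets of $[m]$. For each $j\in[m]$, query the set of vertices whose label contains $j$.
4. For each candidate $(u,v)$, choose a query from step 3 that contains $v$ but not $u$. Keep the arc $(u,v)$ if $u$ and $v$ are dependent there. Return the digraph $H$ of kept arcs.

**Lemma 3.1.** *We always have $G\subseteq H\subseteq\mathrm{Anc}(G)$. With probability at least $1-1/(2n^2)$, both $N$ and the maximum in-degree of $H$ are $O(d\log s\log n)$.*

The transitive closure of $H$ is therefore $\mathrm{Anc}(G)$. The algorithm makes $6dk+m$ queries, and $m\le\log N+O(\log\log 4N)$. This gives the following.

**Proposition 3.2.** *RecoverAnc finds $\mathrm{Anc}(G)$. With probability at least $1-1/(2n^2)$, it uses at most $\log\log n+O(d\log s+\log\log\log n)$ interventions.*

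### 3.2 Direct Edges

If a query contains $v$ and none of its parents, Lemma 2.3(a) reveals $\mathrm{Pa}(v)$. Random queries achieve this for most vertices. The remaining vertices induce a graph of logarithmic depth, which we handle by divide and conquer. The recursion resembles the color reduction of Kuhn and Wattenhofer [2006].

**Lemma 3.3.** *Suppose $R\subseteq V$ is partitioned into $\ell$ known layers, and every edge of $G[R]$ goes from an earlier layer to a later one. Then $(d+1)(\lceil\log\ell\rceil+1)$ deterministically chosen queries find the parents of every vertex in $R$.*

**Algorithm 2 (RecoverEdges).** Let $M\ge1$ be the smallest positive bound on the in-degrees of $H$.

1. Draw $\lceil\log(2M^2)\rceil$ fresh uniform colorings with $2(d+1)$ colors, and query every class.
2. Discard an arc $(u,v)$ of $H$ if $u$ and $v$ are independent in one of these queries containing $v$.
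3. Call $v$ *settled* if one of its classes contains none of its remaining in-neighbors. Output these in-neighbors as $\mathrm{Pa}(v)$.
4. Let $R$ be the set of unsettled vertices. Layer $R$ by the length of the longest path of $H[R]$ ending at each vertex, and apply Lemma 3.3.

**Proposition 3.4.** *Algorithms 1 and 2 recover $G$. With probability at least $1-1/n^2$, they use $O(d\log(ds)+d\log\log n)$ interventions. There is also a deterministic algorithm that uses $O(d\log n)$ interventions for every $s$.*

## 4 Detecting the Latents

Once $G$ is known, we find $B$ deterministically, at a cost that does not depend on $n$. We first query the classes of a proper $(d+1)$-coloring of $G$. This supplies the reference set $T'$ for every do-see test. Omitted proofs appear in Appendix C.

### 4.1 Arbitrary Out-Degrees

Call a coloring $c$ *admissible* if every vertex differs in color from its parents and grandparents. Let $\mathrm{Pa}_a(v)$ be the set of parents of $v$ with color $a$.

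**Lemma 4.1 (Scan).** *Given an admissible coloring $c$ with at most $N\ge2$ colors, $O(d^6\log N)$ queries decide the following.*

*(a) For every $v$ and every color $a$, whether $\mathrm{Pa}_a(v)$ contains a sibling of $v$.*

*(b) For every pair $u,v$ that is non-adjacent in $G$, whether a path of $B$ joins them inside $\{u,v\}\cup\mathrm{Pa}_{c(v)}(u)\cup\mathrm{Pa}_{c(u)}(v)$.*

We would like the parents of each vertex to have distinct colors. With high out-degrees this can require polynomially many colors. Instead, we single out one parent of each vertex per round. Since a vertex has at most $s$ siblings, this can be done without choosing any vertex more than $s$ times.

**Algorithm 3 (LocateLatents).** Maintain a set $F(v)$ of parents known to be siblings of $v$, initially empty, and a set $U(v)$ of undecided parents. All colorings below are admissible and chosen greedily.

1. Run a scan. Set $U(v)=\mathrm{Pa}(v)$ if $v$ has a sibling among its parents, and $U(v)=\emptyset$ otherwise.
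2. Repeat $d$ times:
   - For each nonempty $U(v)$, choose $z(v)\in U(v)$ so that no vertex is chosen more than $s$ times.
   - Run a scan in which, for every $v$, each member of $F(v)\cup\{z(v)\}$ differs in color from all other parents of $v$.
   - Remove $z(v)$ from $U(v)$, and add it to $F(v)$ if it is a sibling of $v$. If $U(v)$ now contains no sibling of $v$, empty it.
3. Run a scan in which each member of $F(v)$ differs in color from all other parents of $v$. Let $J$ be the graph of pairs that test positive in part (b), together with all pairs $uv$ with $u\in F(v)$.
4. Run a scan in which vertices at distance one or two in $J$ have different colors. Output the pairs of $J$ that test positive in part (b), together with all pairs $uv$ with $u\in F(v)$.

**Proposition 4.2.** *Given $G$, LocateLatents recovers $B$ with $O(d^7\log(ds))$ interventions.*

### 4.2 Bounded Out-Degrees

When out-degrees are also bounded, $O(d^2)$ queries confine $B$ to a graph of degree $(ds)^{O(1)}$. We then test only the edges of this graph, using a local version of the random covering of Alon [1986].

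**Proposition 4.3.** *If every vertex has at most $d$ children, then given $G$, we can recover $B$ deterministically with $O(d^2\log(ds))$ interventions.*

**Putting it all Together.** Propositions 3.4, 4.2 and 4.3 give the following theorem, and with it the upper bound in Theorem 1.1.

**Theorem 4.4.** *There is an algorithm that always recovers a $(d,s)$-sparse causal graph and, with probability at least $1-1/n^2$, uses $O(d^7\log(ds)+d\log\log n)$ interventions. If every vertex has at most $d$ children, $d^7$ can be replaced by $d^2$. Both bounds hold deterministically with $\log n$ in place of $\log\log n$.*

## 5 Lower Bounds

In this section a query $T$ returns the entire distribution $P_T$. It is therefore not enough to exhibit graphs with the same d-separations. We need faithful models whose queried distributions are *equal*. Omitted proofs appear in Appendix D.

### 5.1 Canonical Models

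We build one model for each causal graph from a single shared table of parameters. Let the observed variables take values $\pm1$. Write $x^A=\prod_{v\in A}x_v$ and
$$q_T(x)=2^nP_T(x)=\sum_{A\subseteq V}\widehat q_T(A)\,x^A .$$
Let $\partial C=\mathrm{Pa}(C)\setminus C$.

**Lemma 5.1.** *There are numbers $\theta(A,E)$, for $A,E\subseteq V$, and for every causal graph on $V$ a model satisfying Assumption 2.2, with the following properties.*

*(a) $q_T=\prod_Cq_C$, where $C$ ranges over the components of $B[T]$.*

*(b) If $A\cap T=\emptyset$, then $\widehat q_T(A)$ is $1$ for $A=\emptyset$ and $0$ otherwise. If $C=\mathrm{An}_T(A\cap T)$ is nonempty and connected in $B$, then $\widehat q_T(A)=\theta(A,\partial C)$ when $A\subseteq C\cup\partial C$, and $\widehat q_T(A)=0$ otherwise.*

*(c) If no edge of $G$ or $B$ joins $V_0$ to $V\setminus V_0$, then for $T\subseteq V_0$ the function $q_T$ is determined by the causal graph on $V_0$.*

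The construction uses the factorization of Tian and Pearl [2002]. Its coordinates are a Fourier version of the nested Markov parameters [Evans and Richardson, 2019], and perturbing the uniform distribution follows Evans [2018]. The feature we need is that the parameters are shared *across* graphs while each individual model remains generic. From now on, each graph answers queries with its canonical model.

The next lemma converts deterministic hardness on a small graph into randomized hardness on a large one. It is a direct product argument of the kind known for decision trees [Nisan et al., 1999].

**Lemma 5.2.** *Let $\mathcal F$ be a family of $f$ causal graphs on $N$ vertices, with $Nf\le n$. Suppose that, wherever these vertices are placed in $V$, no deterministic algorithm with $m$ queries distinguishes all members of $\mathcal F$. Form a graph on $V$ from $f$ disjoint, independent, uniform members of $\mathcal F$, together with isolated vertices. Then any algorithm with $m$ queries identifies this graph with probability at most $1/e$.*

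### 5.2 Hiding an Order

A *confounded path* has $G$ equal to a directed path and $B$ equal to the same path undirected. It is $(1,2)$-sparse and has out-degree at most one.

**Lemma 5.3.** *No deterministic algorithm with $m\le\log N-2$ queries distinguishes all $N!$ confounded paths on $N$ given vertices.*

*Proof.* The components of $B[T]$ are the maximal intervals of the path contained in $T$. For an interval $I$, the set $\partial I$ consists of its predecessor, if it has one. Every nonempty initial segment of $I$ has this same predecessor, so Lemma 5.1(b) gives
$$q_I=1+\sum_{A\subseteq I\cup\partial I,\ A\cap I\ne\emptyset}\theta(A,\partial I)\,x^A. \tag{1}$$
This expression does not depend on the order of the vertices within $I$.

An adversary maintains a set $X$ that is promised to be an initial segment of the path. The order within $X$ is open, and the order of all other vertices is fixed. Initially $X$ contains all $N$ vertices.

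Given a query $T$, let $Y$ be the larger of $X\cap T$ and $X\setminus T$, and pick $y\in Y$. The adversary declares that the path begins with $Y\setminus\{y\}$ in an open order, continues with $y$, and then visits $X\setminus Y$ in some fixed order. It replaces $X$ by $Y\setminus\{y\}$.

The set $Y$ is either contained in $T$ or disjoint from it. So the maximal intervals of $T$, as sets, and their predecessors do not depend on the open order. By (1), neither does the answer. Each query at most halves $|X|+2$. After $m\le\log N-2$ queries we still have $|X|\ge2$, so two different paths fit all the answers. ∎

**Theorem 5.4.** *Consider $(1,2)$-sparse graphs of out-degree at most one. Recovering even $\mathrm{Anc}(G)$ with probability $2/3$ requires more than:*

*(a) $\log\log n-\log\log\log n-3$ interventions for any algorithm;*

*(b) $\log n-2$ interventions for a deterministic algorithm;*

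*(c) $\frac13\log n$ interventions for a non-adaptive algorithm.*

### 5.3 Hiding a Missing Latent

Now let $B$ be complete on a block of vertices, except possibly for one pair $u,v$. The missing latent is invisible unless a query leaves $u$ and $v$ free and intervenes on all their other parents. This leads to the problem of covering non-edges by independent sets, which also arises in Xu and Zhang [2025]. We apply a counting argument for that problem due to Eaton and Rödl [1996]; see also Rödl and Sales [2022].

**Theorem 5.5.** *Let $s\ge d$. Recovering every $(d,s)$-sparse graph of out-degree at most $d$ with probability $2/3$ requires $\Omega(d^2\log s/\log 2d)$ interventions, even if $G$ is given.*

Theorem 5.4(a) and the case $d=1$ of Theorem 5.5 give the lower bound in Theorem 1.1.

## 6 Concluding Remarks

For bounded in-degree, the optimal number of interventions is $\Theta(\log s+\log\log n)$. The dependence on $d$ is not fully settled. With at most $d$ children per vertex, our bounds differ by a factor of $O(\log 2d)$ whenever $s\ge d$ and $d\log s\ge\log\log n$. With arbitrary out-degrees, we have not tried to optimize the exponent $7$.

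As in the earlier work, interventions may be large and oracle calls are free. Bounding the number of samples and the running time is a natural next step.

---

# Appendix

## A Missing Details from Section 2

**Proof of Lemma 2.3.** (a) The vertex $u$ has no parents in $\mathcal G_T$. So it is d-connected to $v$ given the empty set exactly when there is a directed path from $u$ to $v$. All vertices after $u$ on such a path lie in $T$.

(b) A linking path, with its latents inserted, is open given $Z$, because its interior observed vertices are colliders in $Z$.

Conversely, take an open path. Each of its vertices is an ancestor of, or belongs to, $Z\cup\{u,v\}$. Hence each interior observed vertex lies in $Z$ and must be a collider. The first edge cannot be $u\to w$. Indeed, $w\in Z\cup\{v\}$ would then make $u$ an ancestor of $v$ or create a cycle. The same holds at $v$. So every observed vertex on the path is met only by arrowheads. These vertices therefore lie in $T$, and consecutive ones are siblings. Thus $u$ and $v$ are linked.

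(c) One direction is Assumption 2.2(2). For the other, suppose $\mathrm{Pa}(v)\cap T$ contains no sibling of $v$. Under $P_T$, the values of $\mathrm{Pa}(v)$ are functions of the intervention values and of the latents and noises of $\mathrm{Pa}(v)\cap T$. These are independent of the latents and noise of $v$. So $P_T(v\mid\mathrm{Pa}(v))$ is the mechanism of $v$ averaged over its latents and noise. The same is true under $P_{T'}$. ∎

## B Missing Details from Section 3

We use a standard counting bound.

**Lemma B.1.** *Suppose each vertex has a list of at most $D\ge1$ vertices. Fix a nonempty set $U$ and $t\ge|U|$. There are at most $(eD)^t$ sets $C\supseteq U$ of size $t$ in which every vertex can be reached from $U$ by following lists inside $C$.*

*Proof.* A breadth-first search from $U$ inside $C$ inspects at most $Dt$ list entries. The set $C$ is determined by which inspections add a vertex, and $\sum_{j\le t}\binom{Dt}j\le(eD)^t$. ∎

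**Proof of Lemma 3.1.** The query needed in step 4 exists because neither of two distinct labels contains the other. An edge $u\to v$ is present in $\mathcal G_T$ whenever $v\in T$, so it is a candidate and is kept. Every kept arc lies in $\mathrm{Anc}(G)$ by Lemma 2.3(a).

Consider one of the random colorings, a nonempty set $U$, and $t\ge|U|$. Let $\mathcal E(U,t)$ be the event that $U$ lies in a single class $T$ and $|\mathrm{An}_T(U)|\ge t$. On this event, one of the sets counted by Lemma B.1 with parent lists is monochromatic. Hence
$$\Pr[\mathcal E(U,t)]\le(ed)^t(6d)^{1-t}\le 6d\,2^{-t}. \tag{2}$$
Put $t_0=\lceil5\log n\rceil+6$. By (2), except with probability $6dkn2^{-t_0}$, all the sets $\mathrm{An}_{T_i(v)}(v)$ have fewer than $t_0$ vertices.

Let $\Gamma$ be the graph that joins two vertices if, in each of the $k$ colorings, they share a class and are linked in it. Suppose $\Gamma$ has a component $U$ with $|U|\ge t_0$. Let $C$ be a smallest superset of $U$ that is connected in $B$, and let $t=|C|\ge t_0$.

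In each coloring, $U$ lies in a single class $T$. The linking paths of the edges of $\Gamma[U]$ form a superset of $U$ that is connected in $B$ and contained in $\mathrm{An}_T(U)$. By minimality of $C$, the event $\mathcal E(U,t)$ therefore holds in all $k$ colorings.

By Lemma B.1, there are at most $n(es)^t2^t$ choices of the pair $(C,U)$. For $t\ge t_0$ the bound in (2) is at most $2^{-t/2}$, and $2^{k/2}\ge11s\ge4es$. So such a component exists with probability at most
$$\sum_{t\ge t_0}n(2es)^t\,2^{-tk/2}\le\sum_{t\ge t_0}n2^{-t}=2n2^{-t_0}.$$
Since $k\le5n$, the two failure probabilities sum to at most $32n^32^{-t_0}\le1/(2n^2)$. Assume that neither failure occurs.

Let $W(v)$ be the union of the $\Gamma$-component of $v$ and the $k$ sets $\mathrm{Pa}(\mathrm{An}_{T_i(v)}(v))$. Then $|W(v)|\le M_0:=(kd+1)t_0$. Every candidate $(u,v)$ falls into one of three cases.

1. For some $i$, $u$ is an ancestor of $v$ in $\mathcal G_{T_i(v)}$. Then $u\in W(v)$.
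2. For some $i$, $v$ is an ancestor of $u$ in $\mathcal G_{T_i(v)}$. Then $u\in T_i(v)$, and so $v\in W(u)$.
3. Otherwise, Lemma 2.3(b) shows that $uv$ is an edge of $\Gamma$. Then $u\in W(v)$.

So the undirected candidate edges can be charged with at most $M_0$ charges per vertex, and $N\le2M_0+1$. A kept arc cannot be in case 2, because $G$ is acyclic. Hence $H$ has in-degree at most $M_0=O(d\log s\log n)$. ∎

**Proof of Lemma 3.3.** Add empty layers so that their number is a power of two. At stage $j$, divide the layers into blocks of $2^j$ consecutive layers. We maintain that all edges inside each block are known. At stage $0$ there are none.

At the next stage, each block has an earlier and a later half, and the edges within each half are known. Properly color every later half with $d+1$ colors. For each color $a$, query the set $T$ of vertices of color $a$ in all the later halves.

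Let $u$ lie in the earlier half of a block, and let $v\in T$ lie in its later half. Any directed path from $u$ to $v$ in $\mathcal G_T$ stays within this block, since layers increase along it. If the path had an interior vertex, the last one would be a parent of $v$ in the same half and of the same color. This is impossible. By Lemma 2.3(a), $u$ and $v$ are dependent exactly when $u\to v$. Thus $d+1$ queries complete the stage.

After $\lceil\log\ell\rceil$ stages we know $G[R]$. Finally, we query the classes of a proper $(d+1)$-coloring of $G[R]$. Each $v\in R$ is then free in a query containing none of its parents, and Lemma 2.3(a) gives $\mathrm{Pa}(v)$. ∎

**Proof of Proposition 3.4.** No edge of $G$ is ever discarded. If $v$ is settled by a class $T$, then $T$ contains no parent of $v$. Each remaining in-neighbor of $v$ lies outside $T$ and is dependent on $v$ in $P_T$, so it is a parent. Lemma 3.3 applies to $R$ because $H$ is acyclic and contains $G$. So the output is always correct.

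Call $v$ *unlucky* if $H$ has an arc $(u,v)$ such that, in every fresh coloring, $v$ shares its color with a member of $\mathrm{Pa}(v)\cup\{u\}$. Suppose $v$ is not unlucky. Then every arc into $v$ that is not in $G$ is discarded, by Lemma 2.3(a). Also, some class of $v$ contains none of its parents. Hence $v$ is settled.

Reveal the colors one vertex at a time, in a topological order of $H$. Whether $v$ is unlucky is decided when its colors are revealed. Given all earlier colors, this has probability at most $M\cdot2^{-\lceil\log(2M^2)\rceil}\le1/(2M)$.

The graph $H$ has at most $nM^\ell$ directed paths on $\ell$ vertices. So the probability that one of them is entirely unlucky is at most $n2^{-\ell}$. For $\ell=\lceil3\log n\rceil+1$ this is at most $1/(2n^2)$. Outside this event $R$ has $O(\log n)$ layers, and Algorithm 2 makes $O(d\log 2M+d\log\log n)$ queries. Lemma 3.1 and Proposition 3.2 now give the randomized bound.

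For the deterministic bound, run steps 3 and 4 of Algorithm 1 with all ordered pairs as candidates. This uses $O(\log n)$ queries and yields a topological order of $G$. Then apply Lemma 3.3 with $R=V$ and one vertex per layer. ∎

## C Missing Details from Section 4

The designs below are shown to exist by probabilistic arguments. They depend only on graphs that are already known, so they can be found deterministically by search, without interventions.

**Proof of Lemma 4.1.** Let $r=2d(d+1)$. Form a set of colors by including each color independently with probability $1/(r+1)$. It contains two prescribed colors, possibly equal, and avoids up to $r$ prescribed others with probability at least $1/(e(r+1)^2)$. There are at most $(N+1)^{r+2}$ such prescriptions. By a union bound, some family of $O(r^3\log N)$ color sets meets all of them. For each color set in this family, query the vertices with those colors.

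For any $u$ and $v$, some queried set $T$ includes the colors $c(u)$ and $c(v)$ and avoids every other color that occurs on a parent or grandparent of $u$ or $v$. By admissibility, $\mathrm{Pa}(v)\cap T=\mathrm{Pa}_{c(u)}(v)$. A parent of a member of this set has neither color $c(u)$ nor color $c(v)$, so it lies outside $T$. The same holds with $u$ and $v$ exchanged. Therefore
$$\mathrm{An}_T(v)=\{v\}\cup\mathrm{Pa}_{c(u)}(v),\qquad \mathrm{An}_T(u)=\{u\}\cup\mathrm{Pa}_{c(v)}(u).$$
For part (a), take any $u\in\mathrm{Pa}_a(v)$, if this set is nonempty, and apply Lemma 2.3(c). For part (b), apply Lemma 2.3(b). ∎

**Proof of Proposition 4.2.** We maintain three invariants:

- every member of $F(v)$ is a sibling of $v$;
- no parent outside $F(v)\cup U(v)$ is a sibling of $v$;
- every nonempty $U(v)$ contains a sibling of $v$.

They hold after step 1. In step 2, a suitable choice of the $z(v)$ exists, because choosing a true sibling from each nonempty $U(v)$ uses no vertex more than $s$ times. Some suitable choice can therefore be found by bipartite matching.

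To count colors, charge each admissibility constraint to the child or grandchild. Charge each constraint that separates $w\in F(v)\cup\{z(v)\}$ from another parent of $v$ to $w$. Every vertex receives at most $d+d^2+2sd$ charges, so $O(d^2+ds)$ colors suffice.

The scan decides whether $z(v)$ is a sibling of $v$, since no other parent has its color. The other members of $U(v)$ share no color with $F(v)\cup\{z(v)\}$. By the second invariant, the tests for their colors decide whether any of them is a sibling. So the invariants persist. Each round shrinks every nonempty $U(v)$, and after $d$ rounds $F(v)$ is exactly the set of parents of $v$ that are its siblings.

Clearly $B\subseteq J$. To bound the degree of $J$, suppose $u,v$ test positive in step 3, and let $w$ precede $v$ on the path from $u$. Either $w\in\{u\}\cup\mathrm{Pa}(u)$, or $w\in\mathrm{Pa}_{c(u)}(v)$. In the second case $w\in F(v)$, so $\mathrm{Pa}_{c(u)}(v)=\{w\}$, and the vertex before $w$ lies in $\{u\}\cup\mathrm{Pa}(u)$. In both cases $v$ is reached from $\{u\}\cup\mathrm{Pa}(u)$ by one or two edges of $B$. So $J$ has degree at most $s+(d+1)(s+s^2)$, and step 4 uses $(ds)^{O(1)}$ colors.

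Finally, suppose $uv\in J$ tests positive in step 4, and again let $w$ precede $v$ on the path. Then $c(w)\in\{c(u),c(v)\}$. Since $wv\in J$, we have $c(w)\ne c(v)$. Thus $u$ and $w$ are neighbors of $v$ in $J$ with the same color, which forces $w=u$. So $uv\in B$. Conversely, siblings that are non-adjacent in $G$ always test positive.

There are $d+3$ scans, each with $O(d^6\log(ds))$ queries. ∎

**Proof of Proposition 4.3.** We use the Lovász local lemma in the following form. Suppose each bad event is determined by some of a set of independent variables, has probability at most $p$, and shares variables with at most $D$ bad events, itself included. If $epD\le1$, then all bad events can be avoided.

*Step 1.* This step is in the spirit of Alon et al. [1991]. Color $V$ uniformly with $K=22d$ colors. For each $t$-set that is connected in the undirected version of $G$, the bad event is that it receives at most two colors. This has probability at most $K^2(2/K)^t$. By Lemma B.1, the set meets at most $t(2ed)^t$ such sets. Since $4ed/K\le1/2$, the local lemma applies when $etK^22^{-t}\le1$, which holds for some $t=O(\log 2d)$. Fix a coloring that avoids all bad events.

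Query the union $T$ of every two color classes. This takes $O(d^2)$ queries, and all components of each $G[T]$ have fewer than $t$ vertices. Let $J$ consist of the pairs that, in some such query, lie in the same component of $G[T]$ or are linked. Lemma 2.3(b) lets us compute $J$.

Every pair is free in some query, so $B\subseteq J$. Vertices in different components are linked only if an edge of $B$ joins those components. Hence $J$ has maximum degree at most $\Lambda=K(t+st^2)=(ds)^{O(1)}$.

*Step 2.* Draw $m$ sets, placing each vertex in each set independently with probability $1/(2d+1)$. For $uv\in J$, the bad event is that no set contains $u$ and $v$ while avoiding all their other parents. This has probability at most $\exp(-m/(e(2d+1)^2))$.

The event involves at most $2d+2$ vertices. Each vertex is involved in at most $(d+1)\Lambda$ events, as an endpoint or as a parent of one. So the local lemma applies for some $m=O(d^2\log(ds))$.

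Query sets that avoid all bad events. Each $uv\in J$ now has a query $T$ with $\mathrm{An}_T(\{u,v\})=\{u,v\}$. We decide whether $uv\in B$ by Lemma 2.3(c) if the pair is adjacent in $G$, and by Lemma 2.3(b) otherwise. ∎

## D Missing Details from Section 5

**Proof of Lemma 5.1.** Fix $\mathcal G$. By a *binary model* we mean a model for $\mathcal G$ with $\pm1$ observed variables and finite-valued latents. It need not be positive or faithful.

*Step 1: coordinates.* In any binary model,
$$q_T(x)=\mathbb E_{\text{latents}}\prod_{v\in T}2\Pr[x_v\mid x_{\mathrm{Pa}(v)},\text{ latents of }v]. \tag{3}$$
Three facts follow.

- (P1) $q_T$ depends only on the coordinates in $T\cup\mathrm{Pa}(T)$.
- (P2) $q_T$ factors over the components of $B[T]$. This is part (a).
- (P3) If $v\in T$ has no child in $T$, averaging $q_T$ over $x_v$ gives $q_{T\setminus\{v\}}$. Hence $\widehat q_T(A)=\widehat q_{T\setminus\{v\}}(A)$ whenever $v\notin A$.

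Call $(C,A)$ a *basic pair* if $C$ is nonempty and connected in $B$, and
$$C\setminus\mathrm{Pa}(C)\subseteq A\subseteq C\cup\mathrm{Pa}(C).$$
Call $\widehat q_C(A)$ its *basic coefficient*. The set $A$ is nonempty, since it contains the sinks of $G[C]$.

Every $\widehat q_T(A)$ is an integer polynomial in the basic coefficients, and this polynomial is the same for all binary models for $\mathcal G$. To see this, induct on $|T|$, starting from $q_\emptyset=1$. If $B[T]$ is disconnected, use (P2). Otherwise the coefficient is zero by (P1), reduces to a smaller set by (P3), or is basic.

*Step 2: all sufficiently small basic coefficients are attained.* Give each basic pair $g=(C_g,A_g)$ a real weight $w_g$, and make three choices for it.

- Fix a spanning tree of $B[C_g]$. Add a fresh uniform sign to the latent on each tree edge. Let $\xi_{g,v}$ be the product of these signs over the tree edges at $v$.
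- The symmetric difference of $A_g$ and $C_g$ lies in $\mathrm{Pa}(C_g)$. So we can choose monomials $\mu_{g,v}$ in $x_{\mathrm{Pa}(v)}$ with $\prod_{v\in C_g}x_v\mu_{g,v}=x^{A_g}$.
- Choose numbers $a_{g,v}$, for $v\in C_g$, with absolute value $|w_g|^{1/|C_g|}$ and product $w_g$.

Define
$$2\Pr[x_v\mid x_{\mathrm{Pa}(v)},\text{ latents of }v]=1+x_v\sum_{g:\,v\in C_g}a_{g,v}\,\xi_{g,v}\,\mu_{g,v}.$$
For small weights this is a strictly positive binary model.

Now expand (3). In each term, every vertex of $T$ selects at most one $g$. If the vertices selecting $g$ form a nonempty proper subset of $C_g$, then some tree sign appears exactly once and the term has mean zero. Therefore
$$q_T=\sum_{\mathcal P}\ \prod_{g\in\mathcal P}w_g\,x^{A_g},$$
where $\mathcal P$ ranges over the collections of basic pairs whose sets $C_g$ are disjoint subsets of $T$.

So the basic coefficient of $g$ equals $w_g$ plus a polynomial, without constant term, in the weights of pairs with smaller sets $C$. This triangular map has a polynomial inverse that fixes $0$. Hence every sufficiently small vector of basic coefficients is attained by a strictly positive model.

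*Step 3: one table for all graphs.* Choose the numbers $\theta(A,E)$ to be algebraically independent over $\mathbb Q$, and small enough that Step 2 applies to each of the finitely many causal graphs on $V$. The canonical model of $\mathcal G$ is the model from Step 2 with basic coefficients $\widehat q_C(A)=\theta(A,\partial C)$. Part (c) follows from the recursion in Step 1.

For part (b), let $C=\mathrm{An}_T(A\cap T)$, and remove the vertices of $T\setminus C$ in reverse topological order. None lies in $A$, and none has a remaining child when it is removed. By (P3), $\widehat q_T(A)=\widehat q_C(A)$. If $C=\emptyset$, then $q_C=1$. Otherwise $A$ contains all sinks of $G[C]$. If $C$ is connected in $B$, then either $(C,A)$ is basic or the coefficient vanishes by (P1).

*Step 4: faithfulness.* Within one graph, the pair $(A,\partial C)$ determines the basic pair $(C,A)$. Indeed, $C=\mathrm{An}_{V\setminus\partial C}(A\setminus\partial C)$. This holds because every vertex of $C$ has a directed path inside $C$ to a sink of $G[C]$, and every parent of $C$ lies in $C\cup\partial C$.

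So the basic coefficients of a canonical model are algebraically independent. By Step 1, any rational polynomial identity among the probabilities $P_T(x)$ that holds in the canonical model holds in every binary model for $\mathcal G$. Conditional independences and do-see equalities are systems of such identities. It therefore suffices to exhibit each required dependence in some binary model.

Suppose $u$ and $v$ are d-connected given $Z$ in $\mathcal G_T$. We use the standard fact that they are then d-connected given $Z$ in a subgraph of $\mathcal G_T$ that is a forest [Geiger et al., 1990; Meek, 1995]. A minimal such forest consists of an open path and disjoint directed paths, possibly trivial, from its colliders to $Z$. Let each variable be the product of its parents in this forest, or a uniform sign if it has none. Then the values of $Z$ determine $x_ux_v$ and leave $x_u$ uniform. So $u$ and $v$ are dependent given $Z$.

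For Assumption 2.2(2), let $v$ and its sibling in $\mathrm{Pa}(v)\cap T$ both copy a uniform sign from their common latent. Let all other variables be independent and uniform. These two variables are equal under $P_T$ and independent under $P_{T'}$. ∎

**Proof of Lemma 5.2.** For a nonempty family $\mathcal A$, let $\lambda_m(\mathcal A)$ be the largest number of distinct transcripts that a deterministic $m$-query algorithm can produce on $\mathcal A$. Then $\lambda_0(\mathcal A)=1$ and
$$\lambda_m(\mathcal A)=\max_T\sum_\alpha\lambda_{m-1}(\mathcal A_{T,\alpha}),$$
where the $\mathcal A_{T,\alpha}$ are the nonempty subfamilies that give answer $\alpha$ to $T$.

On a disjoint union, a query consists of one query per block. By Lemma 5.1(a) and (c), its answer is determined by the answers of the blocks, so we may give the algorithm all of these. Each tuple of answers restricts a product family to a product family. The sum over tuples then factors, and induction on $m$ gives
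$$\lambda_m\Big(\prod_j\mathcal A_j\Big)\le\prod_j\lambda_m(\mathcal A_j).$$

By hypothesis, each block has $\lambda_m\le f-1$. So a deterministic algorithm is correct on at most $(f-1)^f$ of the $f^f$ graphs, which is a fraction of at most $1/e$. Averaging over the random choices extends this to randomized algorithms. ∎

**Proof of Theorem 5.4.** A disjoint union of confounded paths is determined by its ancestral graph. Part (b) is Lemma 5.3 with $N=n$.

For part (a), take $N=\lfloor\log n/\log\log n\rfloor$. Then $N\cdot N!\le N^N\le n$. By Lemmas 5.2 and 5.3, more than $\log N-2$ queries are needed.

For part (c), take a uniformly random matching with $\lfloor n/2\rfloor$ edges. Make each matched pair a confounded path with a uniformly random direction. Fix any $m\le\frac13\log n$ queries. Some set $X$ of at least $n^{2/3}$ vertices is split by none of them.

With probability $1-o(1)$, some matched pair lies inside $X$. Indeed, revealing the partners of $\lfloor|X|/4\rfloor$ vertices of $X$ one at a time bounds the failure probability by $\exp(-\Omega(|X|^2/n))$. By (1), reversing such a pair changes no answer. So the success probability is at most $1/2+o(1)$. ∎

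**Proof of Theorem 5.5.** For an acyclic graph $D$ on $N$ vertices, let $\mathcal F_D$ consist of the $\binom N2+1$ causal graphs whose observable graph is $D$ and whose $B$ is either complete or complete minus one edge. Say that $T$ *exposes* $\{u,v\}$ if $u,v\in T$ and $\mathrm{An}_T(\{u,v\})=\{u,v\}$.

If the edge $uv$ is removed from a complete $B$, the only vertex set that becomes disconnected is $\{u,v\}$. By Lemma 5.1(b), this removal does not change the answer to $T$ unless $T$ exposes $\{u,v\}$.

*Case 1: $s<(4d)^6$.* Let $D$ be the complete acyclic graph on $d+1$ vertices, and leave the other vertices of $V$ isolated. A query exposes at most one pair of $D$, namely its first two free vertices.

Follow a deterministic algorithm on the member with complete $B$. Each query separates at most one other member from it, so $m$ queries produce at most $m+1$ transcripts. Success probability $2/3$ on a uniform member thus requires $m+1\ge\frac23\big(\binom{d+1}2+1\big)$. Hence $m=\Omega(d^2)$. This suffices, because $\log s/\log2d\le12$ in this case.

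*Case 2: $s\ge(4d)^6$.* Put $r=\lceil d/2\rceil$ and $b=\lfloor s^{1/3}/(2r)\rfloor\ge s^{1/6}$. Take $N=2rb\le s^{1/3}$ vertices, divided into equal left and right sides. We build a family of graphs $D$ as follows.

- Partition each side into $b$ sets of size $r$, and place a fixed complete acyclic graph on each set.
- Separately, partition each side into $r$ groups of size $b$. Between every left group and every right group, add any perfect matching, directed from left to right.

This gives $(b!)^{r^2}$ acyclic graphs, each with in-degree and out-degree at most $2r-1\le d$.

Suppose that, in each of these graphs, $m$ independent sets cover all non-adjacent pairs. Such a cover determines the graph. An independent set contains at most one vertex from each of the $2b$ fixed cliques, so there are at most $(r+1)^{2bm}$ covers in total. Since $b!\ge b^{b/2}$, we obtain
$$m\ge m_0:=\frac{r^2\log b}{4\log(r+1)}=\Omega\!\left(\frac{d^2\log s}{\log2d}\right).$$
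So some graph $D$ in the family has no cover with fewer than $m_0$ independent sets.

A deterministic algorithm that distinguishes all members of $\mathcal F_D$ must expose every pair when run on the member with complete $B$. If $T$ exposes a non-adjacent pair, both vertices are sources of $D[T]$, and these sources form an independent set. So the algorithm makes at least $m_0$ queries.

Finally, the members of $\mathcal F_D$ are $(d,s)$-sparse, and $N|\mathcal F_D|\le N^3\le s<n$. Lemma 5.2 extends the bound to randomized algorithms on $n$ vertices. ∎
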